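# The Exact Value of Polynomially Long Training on Gaussian Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimization of an isotropic Gaussian landscape on the sphere in $\mathbb R^n$ (the spherical mixed $p$-spin model) when the number $L$ of gradient evaluations grows polynomially with $n$. The updates may be fully adaptive, discontinuous and computationally unbounded. For every integer $k\ge1$ and $n^{k-1}\ll L\ll n^k$, we show that the best reachable value converges to an explicit constant $E_k$. These constants rise from the mean-field algorithmic threshold to the global optimum. In particular, no method passes the threshold in $o(n^2)$ steps. When the threshold is below the optimum, the number of steps needed to pass it has order exactly $n^2$, $n^3$ or $n^4$, and each case occurs. The proof rests on a Gaussian comparison theorem whose error does not depend on the number of steps.

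## 1 Introduction

Mean-field theories of training describe a bounded number of steps in a dimension $n$ that tends to infinity. A basic question is whether the barriers they predict survive much longer runs. Panahi [1] matched a perturbation of the training dynamics on Gaussian mixture data with a simpler process of the same law and derived the dynamic mean-field (DMF) limit from it. That paper singles out runs whose length grows with the dimension as a regime where the limit may fail. For nonconvex problems this regime is hard to reach. Errors can grow exponentially with the number of steps, which confines general comparison bounds to logarithmic horizons [2].

We study the question on the standard nonconvex test case of DMF theory, the isotropic Gaussian landscape. Here a bounded number of gradient evaluations approaches a threshold ALG [6, 7], which is optimal among algorithms that are Lipschitz functions of the landscape [8, 9]. For homogeneous landscapes, ALG is the level at which the DMF dynamics stalls [4, 5]. These results do not constrain a run of $n$ or $n^2$ steps, which has no useful Lipschitz constant and whose iterates may span the whole space. Our contributions are the following.

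1. We find the best value reachable at every polynomial budget strictly between consecutive integer powers of $n$ (Theorem 1). The impossibility part covers arbitrary adaptive linear measurements and gives an exponentially small success probability.
2. We give a scheme that attains this value (Algorithm 1).
3. We determine how long the mean-field threshold lasts (Theorem 2). For the pure 3-spin and 4-spin models, passing it takes the same order of queries as reading the entire landscape.
4. We prove a comparison theorem that replaces any algorithm by an alternative process of nearly the same value, whose output is conditionally sub-Gaussian at every time (Theorem 3).

## 2 Problem formulation

### 2.1 Landscape Model

A *mixture* is a polynomial with nonnegative coefficients and no constant term. For a mixture $\zeta$, a *$\zeta$-landscape* on a subspace of $\mathbb R^n$ is a centered Gaussian polynomial with covariance $\zeta(\langle x,y\rangle)/n$.

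Fix a nonzero mixture $\xi(t)=\sum_{p=2}^{p_0}\gamma_p^2t^p$. For $G=(G_p)$ in $\mathcal H=\bigoplus_{p=1}^{p_0}(\mathbb R^n)^{\otimes p}$, put
$$H_G(x)=\frac1{\sqrt n}\sum_p\gamma_p\langle G_p,x^{\otimes p}\rangle .$$
When $G$ is standard Gaussian, $H=H_G$ is a $\xi$-landscape. The task is to maximize $H$ over the unit sphere.

We use two known facts. First, let $\|G\|_*$ be the maximum of $n^{-1/2}|\langle G_p,w_1\otimes\dots\otimes w_p\rangle|$ over $p$ and unit vectors $w_i$. On a fixed ball, $H_G$ and its derivatives are bounded in operator norm by $C\|G\|_*$. If $\mathbb Ee^{\langle G,h\rangle}\le e^{|h|^2/2}$ for all $h$, the usual net argument gives
$$\mathbb P\big(\|G\|_*>C(1+s)\big)\le e^{-ns^2},\qquad s\ge0. \tag{1}$$
In particular, $\mathbb E[\|G\|_*Y]\le C\,\mathbb EY+o(1)$ for every bounded $Y\ge0$. Constants $C,c>0$ never depend on $n$.

Second, call a function on an interval *admissible* if it is continuous, positive, nonincreasing and concave. Let $F$ be a $\zeta$-landscape on a subspace of bounded codimension. By the zero-temperature Crisanti–Sommers formula [10, 11], $\mathbb E\max_{|y|^2=\Delta}F(y)$ converges to
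$$\mathrm{GS}(\zeta,\Delta)=\frac12\inf_{\chi\text{ admissible}}\Big\{\zeta'(0)\chi(0)+\int_0^\Delta\Big(\zeta''\chi+\frac1\chi\Big)\Big\}. \tag{2}$$
The linear term of $F$ plays the role of the external field. The maximum concentrates, and by (1) it is Lipschitz in the radius and in the square roots of the coefficients of $\zeta$. Hence GS is continuous and
$$\mathbb E\max_{|y|\le2}\big[F(y)-\mathrm{GS}(\zeta,|y|^2)\big]\to0, \tag{3}$$
uniformly over mixtures of bounded degree and coefficients. We write
$$\mathrm{OPT}=\mathrm{GS}(\xi,1),\qquad \mathrm{ALG}=\int_0^1\sqrt{\xi''(q)}\,dq .$$

### 2.2 Training Algorithms

An *algorithm with $M$ measurements* chooses $h_1,\dots,h_M\in\mathcal H$ in turn and receives the answers $\langle G,h_t\rangle$. It then outputs a unit vector $x$. Each choice, and the output, is an arbitrary Borel function of the earlier answers and an independent random seed.

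A value of $H$ at a point of the unit ball is one measurement, and a gradient is $n$ measurements. Thus $L$ steps of gradient descent, momentum methods or discretized Langevin dynamics use $M=nL$ measurements, whatever the step sizes, temperatures or restarts.

## 3 Main Result

### 3.1 Limit Values

Fix $k\ge1$. For a partition $0=q_0\le q_1\le\dots\le q_K=1$, set $\Delta_j=q_{j+1}-q_j$, $s_0=0$ and
$$s_{j+1}=\sum_{i>k}\frac{\xi^{(i)}(q_j)}{(i-1)!}\Delta_j^{\,i-1},\qquad \zeta_j(t)=s_jt+\sum_{i=2}^k\frac{\xi^{(i)}(q_j)}{i!}t^i . \tag{4}$$
Define
$$E_k=\sup\ \sum_{j=0}^{K-1}\mathrm{GS}(\zeta_j,\Delta_j), \tag{5}$$
where the supremum is over all $K$ and all partitions. By continuity, strictly increasing partitions suffice.

Each term is the gain from maximizing a Taylor polynomial of order $k$ over one shell. The number $s_j$ is the variance of the part of the gradient that the previous Taylor polynomial did not predict.

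### 3.2 Main Theorem

**Theorem 1.** *Let $k\ge1$ and $\varepsilon>0$. There are $\delta>0$ and $C<\infty$ such that the following hold for all large $n$.*

*(a) Every algorithm with at most $\delta n^{k+1}$ measurements satisfies*
$$\mathbb P\big(H(x)\ge E_k+\varepsilon\big)\le e^{-\delta n}.$$

*(b) Some algorithm using at most $Cn^{k-1}$ gradients satisfies $\mathbb EH(x)\ge E_k-\varepsilon$. The same holds with $Cn^k$ function values.*

*Consequently, the best expected value reachable with $L$ gradients converges to $E_k$ whenever $n^{k-1}\ll L\ll n^k$.*

### 3.3 Duration of the Mean-Field Threshold

**Theorem 2.** *We have $\mathrm{ALG}=E_1=E_2\le E_3\le\cdots$, and $E_k=\mathrm{OPT}$ for $k\ge p_0$. If $\mathrm{ALG}<\mathrm{OPT}$, then*
$$k_*:=\min\{k:E_k>\mathrm{ALG}\}\in\{3,4,5\}.$$
*Moreover, $k_*=3$ for $\xi=t^3$, $k_*=4$ for $\xi=t^4$, and $k_*\ge4$ for $\xi=t^p$ with $p\ge5$. If $\xi''(t)=(1+\eta t)^3$ with $\eta>0$ small, then $k_*=5$.*

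Thus $O(n^{k_*-1})$ gradients suffice to exceed ALG by a constant, and $o(n^{k_*-1})$ do not. For example, on the pure $p$-spin model with $p\ge4$, no gradient method exceeds $2\sqrt{(p-1)/p}$ by a constant in $o(n^3)$ steps, except with exponentially small probability.

## 4 Optimal Scheme in Large Problems

For a polynomial $F$, let $J_aF$ be its Taylor polynomial of order $k$ at $a$, and let $R_aF=F-J_aF$.

> **Algorithm 1 (Taylor ascent).** Fix a strictly increasing partition and a mesh $\eta>0$. Set $a_0=0$. For $j=0,\dots,K-1$:
> 1. Find $J_{a_j}H$ by queries.
> 2. Choose $y_j$ maximizing $J_{a_j}H(a_j+y)$ over a prescribed $\eta$-net, of size at most $(3/\eta)^n$, of the sphere $\{y\perp y_0,\dots,y_{j-1}:|y|^2=\Delta_j\}$.
> 3. Set $a_{j+1}=a_j+y_j$.
>
> Output $x=a_K$.

### 4.1 Decomposition Along a Path

For points $a,b$, let $A_{a,b}F(y)$ be the part of $J_aF(b+y)$ of degree at least 2 in $y$. Define $B_{a,b}F$ by
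$$J_bR_aF(b+y)=R_aF(b)+B_{a,b}F(y). \tag{6}$$
Take any path $a_0=0,a_1,\dots,a_K$, with increments $y_j=a_{j+1}-a_j$ and $y_K=0$. Since $J_bJ_a=J_a$, summing the increments of $J_{a_j}F(a_j+y_j)$ gives
$$F(a_K)=J_0F(y_0)+\sum_{j=1}^K\Big[\langle v_j,y_j\rangle+A_{a_{j-1},a_j}F(y_j)+J_{a_j}R_{a_{j-1}}F(a_j+y_j)\Big], \tag{7}$$
where $v_j=\nabla (J_{a_{j-1}}F)(a_j)$.

To find the law of these terms, expand $(b+y)^{\otimes p}$ into tensor products, or *words*, in the letters $a$, $b-a$ and $y$.

- $A_{a,b}$ keeps the words with at most $k$ letters other than $a$ and at least two letters $y$.
- $J_bR_a$ keeps the words with at least $k+1$ letters other than $a$ and at most $k$ letters $y$.

Suppose $a,b$ are deterministic, $b-a\perp a$, $|a|^2=q_{j-1}$ and $|b|^2=q_j$. For $y\perp a,b$, words with different patterns are orthogonal. So $A_{a,b}H$ and $B_{a,b}H$ are landscapes on $\{a,b\}^\perp$, with mixtures $\alpha$ and $\beta$, say. Every word with between 2 and $k$ letters $y$ occurs in exactly one of them. The words with one letter $y$ that occur are those with at least $k$ letters $b-a$, and they belong to $B_{a,b}H$. Therefore
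$$\alpha'(0)=0,\qquad \alpha+\beta=\zeta_j. \tag{8}$$

Our base points will depend on the landscape. The next lemma, proved in Appendix C, controls this dependence.

**Lemma 1.** *Let $\Theta$ be a finite set with $\log|\Theta|=O(n)$. To each $\theta\in\Theta$ attach a subspace $U_\theta$ of bounded codimension, mixtures $\alpha_\theta,\beta_\theta$ of bounded degree and coefficients, and an $\alpha_\theta$-landscape $A_\theta$ on $U_\theta$. The joint law of the $A_\theta$ is arbitrary. Let $\vartheta\in\Theta$ be measurable for a $\sigma$-field $\mathcal F$, and let $B$ be a polynomial on $U_\vartheta$ that is centered Gaussian given $\mathcal F$.*

*(a) Suppose that, given $\mathcal F$, adding a suitable independent centered Gaussian polynomial to $B$ produces a $\beta_\vartheta$-landscape. Let $A$ be an $\mathcal F$-measurable polynomial. Let $y\in U_\vartheta$ be any random vector with $|y|\le2$ and $\mathbb E[yy^T|\mathcal F]\preceq o(1)I$. Then*
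$$\mathbb E\big[(A+B)(y)-\mathrm{GS}(\alpha_\vartheta+\beta_\vartheta,|y|^2)\big]\le\mathbb E\sup_{u\in U_\vartheta,\,|u|\le2}|A(u)-A_\vartheta(u)|+o(1).$$

*(b) Suppose that $\alpha_\theta=\alpha$ and $\beta_\theta=\beta$ are fixed, $\alpha'(0)=0$, $A_\vartheta$ is $\mathcal F$-measurable, and $B$ is a $\beta$-landscape given $\mathcal F$. For fixed $\Delta\in(0,1]$ and every $\mathcal F$-measurable $v$ with $\mathbb E|v|=O(1)$,*
$$\mathbb E\max_{y\in U_\vartheta,\,|y|^2=\Delta}\big[\langle v,y\rangle+(A_\vartheta+B)(y)\big]\ge\mathrm{GS}(\alpha+\beta,\Delta)-o(1).$$

### 4.2 Proof of Theorem 1(b)

A homogeneous polynomial of degree $i$ is determined by its values at $n^i$ suitable points. The restriction of $H$ to a line through $a_j$ is determined by $p_0+1$ values, which can be taken inside the ball because $|a_j|<1$. So Step 1 needs $O(n^k)$ values. The same argument applied to $\nabla H$ recovers $J_{a_j}H$, up to an irrelevant constant, from $O(n^{k-1})$ gradients.

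Fix $j\ge1$ and let $\mathcal F$ be generated by $J_{a_0}H,\dots,J_{a_{j-1}}H$. The history $\vartheta=(y_0,\dots,y_{j-1})$ is $\mathcal F$-measurable and takes $e^{O(n)}$ values. Let $U_\vartheta$ be its orthogonal complement.

For $y\in U_\vartheta$, each word of $R_{a_{j-1}}H(a_j+y)$ has at least $k+1$ letters orthogonal to all of $a_0,\dots,a_{j-1}$. Each word measured at $a_i$ has at most $k$ letters other than $a_i$. These two kinds of words are orthogonal. Hence, for each fixed value of the history, the first kind is independent of the measurements that produce that history.

It follows that $R_{a_{j-1}}H(a_j)$ has mean zero and that $B_{a_{j-1},a_j}H$ is a $\beta$-landscape on $U_\vartheta$ given $\mathcal F$. For $j<K$, the vector $y_j$ maximizes the $j$th bracket of (7) up to $C\eta\|G\|_*$. The bracket with $j=K$ has mean zero. Using (2) for the first term and Lemma 1(b) with (8) for the others, we get
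$$\mathbb EH(x)\ge\sum_{j<K}\mathrm{GS}(\zeta_j,\Delta_j)-CK\eta-o(1).$$
Choose a nearly optimal partition, and then a small $\eta$. ∎

## 5 Proof of Theorem 1(a)

We follow the conditional mean of the output as the measurements arrive. We show that this path gains no more than Algorithm 1 would with the same radii. The auxiliary results are proved in Appendices A and B.

### 5.1 Alternative Process

Fix $\kappa,\lambda\in(0,1)$ and an integer $K\ge1$. For a martingale $(m_t)$, define checkpoints by $\tau_0=0$ and
$$\tau_{j+1}=\min\{t>\tau_j:\ |m_t-m_{\tau_j}|\ge\kappa\ \text{ or }\ t\ge M+1\},\qquad a_j=m_{\tau_j}. \tag{9}$$
Note that $\tau_K\le M+K$.

**Theorem 3 (Comparison).** *Let the law of $G$ have relative entropy at most $\lambda n/2$ with respect to the standard Gaussian law. Let $x$ be the output of a deterministic algorithm with $M$ measurements. Then there are a filtration $(\mathcal F_t)_{t\le M+K}$ with $\mathcal F_0$ trivial, increasing orthogonal projections $\Pi_t$ of $\mathcal H$ with $\Pi_0=0$, a random $\hat G\in\mathcal H$ and a random unit vector $\hat x$ with the following properties, where $m_t=\mathbb E[\hat x|\mathcal F_t]$.*

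*(i) $\Pi_t$ is $\mathcal F_{t-1}$-measurable and has rank at most $M+K(k+1)n^k$. The vector $\Pi_t\hat G$ is $\mathcal F_t$-measurable. For $j<K$, the polynomial $J_{a_j}H_{\hat G}$ is $\mathcal F_{\tau_j+1}$-measurable. Also $m_0=0$ and $m_{M+1}=\hat x$.*

*(ii) For every stopping time $\tau$, the law of $(I-\Pi_\tau)\hat G$ given $\mathcal F_\tau$ is $N(0,I-\Pi_\tau)$. In particular, $\hat G$ is standard Gaussian. For every $h\in\mathcal H$,*
$$\mathbb E\exp\Big(\langle\Pi_\tau\hat G,h\rangle-\tfrac12|\Pi_\tau h|^2\Big)=1. \tag{10}$$

*(iii) For all $t$ and $h\in\mathbb R^n$,*
$$\mathbb E\big[e^{\langle h,\hat x-m_t\rangle}\,\big|\,\mathcal F_t\big]\le e^{|h|^2/(2\lambda n)}. \tag{11}$$

*(iv) $|\mathbb EH_G(x)-\mathbb EH_{\hat G}(\hat x)|\le\sqrt{2\lambda\,\xi(1)}$.*

The error in (iv) does not involve $M$. By (ii), the bound (1) applies to both $\Pi_\tau\hat G$ and $(I-\Pi_\tau)\hat G$.

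### 5.2 Unexplored Tensors

The next lemma says that a product of $\ell$ sub-Gaussian vectors avoids every fixed subspace of dimension $o(n^\ell)$, however the factors depend on each other.

**Lemma 2.** *Fix $\ell$ and $\lambda$. Let $u_1,\dots,u_\ell\in\mathbb R^n$ have any joint law such that $|u_i|\le2$ and*
$$\mathbb Ee^{\langle h,u_i\rangle}\le e^{\sqrt n+|h|^2/(2\lambda n)}\quad\text{for all }h. \tag{12}$$
*Let $u=u_1\otimes\dots\otimes u_\ell$. If $Q$ is deterministic, $0\preceq Q\preceq I$ and $\operatorname{tr}Q=o(n^\ell)$, then $\mathbb E\langle u,Qu\rangle\to0$.*

Since this holds along every sequence, the convergence is uniform once a bound on the trace is fixed.

**Lemma 3.** *In the setting of Theorem 3, let $\tau$ be a stopping time and let $W\in\mathcal H$ be a tensor product of arbitrary random vectors of norm at most 2. If $|\Pi_\tau W|\to0$ in probability, then $n^{-1/2}\,\mathbb E|\langle\Pi_\tau\hat G,W\rangle|\to0$.*

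### 5.3 Completion of the Proof

Assume $k\ge2$. The case $k=1$ then follows from $E_2\le\mathrm{ALG}\le E_1$, which Section 6.1 derives directly from (5).

Suppose (a) fails. After fixing seeds, we obtain, along a sequence $n\to\infty$, deterministic algorithms with $M=o(n^{k+1})$ for which $\{H(x)\ge E_k+\varepsilon\}$ has probability $e^{-o(n)}$. Condition $G$ on this event. Its law now has relative entropy $o(n)$, and
$$\mathbb EH_G(x)\ge E_k+\varepsilon. \tag{13}$$
Apply Theorem 3 with $K=\lceil\kappa^{-5/2}\rceil$, and write $\hat H=H_{\hat G}$. Below, $C$ does not depend on $\kappa$ or $\lambda$, and $o(1)$ is taken with both fixed.

The increments $y_j=a_{j+1}-a_j$, $j<K$, are martingale differences. By (11) and Jensen's inequality, $y_j$ obeys the bound in (11) given $\mathcal F_{\tau_j}$. Thus
$$\sum_j\mathbb E|y_j|^2\le1,\qquad \mathbb E[y_jy_j^T|\mathcal F_{\tau_j}]\preceq\frac I{\lambda n}. \tag{14}$$
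If $a_K\ne\hat x$, all $K$ increments have norm at least $\kappa$. This has probability at most $1/(K\kappa^2)\le\sqrt\kappa$, so
$$\mathbb E\hat H(\hat x)\le\mathbb E\hat H(a_K)+C\sqrt\kappa+o(1). \tag{15}$$

Apply (7) to $\hat H$, with $y_K=0$. In the $j$th remainder, split $\hat H=H_j+\tilde H_j$, where $H_j=H_{\Pi_{\tau_j}\hat G}$ is the explored part. By (i), $v_j$ is $\mathcal F_{\tau_j}$-measurable, so $\mathbb E\langle v_j,y_j\rangle=0$. By (ii), $\mathbb ER_{a_{j-1}}\tilde H_j(a_j)=0$. Using (6), we obtain
$$\mathbb E\hat H(a_K)=\mathbb EJ_0\hat H(y_0)+\sum_{j=1}^{K-1}\mathbb E(A_j+B_j)(y_j)+\sum_{j=1}^K\mathbb E\mathcal E_j, \tag{16}$$
where
$$A_j=A_{a_{j-1},a_j}\hat H,\qquad B_j=B_{a_{j-1},a_j}\tilde H_j,\qquad \mathcal E_j=J_{a_j}R_{a_{j-1}}H_j(a_j+y_j).$$

**Step 1: the explored remainders are negligible.** Write $y_{j-1}=e+d$, where $d=m_{\tau_j}-m_{\tau_j-1}$ is the last jump. By (9), $|e|<\kappa$. The term $\mathcal E_j$ is a sum of boundedly many terms $\gamma_pn^{-1/2}\langle\Pi_{\tau_j}\hat G,W\rangle$. Each $W$ is a word in $a_{j-1},e,d,y_j$ with $\ell\ge k+1\ge3$ letters other than $a_{j-1}$.

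A word containing $e$ contributes at most
$$C\kappa\,(\kappa^2+|y_{j-1}|^2+|y_j|^2)\,\|\Pi_{\tau_j}\hat G\|_* .$$

Now take a word $W$ without $e$. Let $\pi_t=\mathbb P(\tau_j=t\,|\,\mathcal F_{t-1})$. The event $\{\pi_{\tau_j}<e^{-\sqrt n}\}$ has probability at most $(M+K)e^{-\sqrt n}=o(1)$. So condition on $\mathcal F_{t-1}$ and on $\tau_j=t$, and assume $\pi_t\ge e^{-\sqrt n}$.

Under this conditioning, $\Pi_t$ and $a_{j-1}$ are fixed. The vector $y_j$ satisfies (12), because it does so given $\mathcal F_{\tau_j}$. The jump $d$ satisfies (12) as well, since (11) and Jensen's inequality give
$$\mathbb E[e^{\langle h,d\rangle}\,|\,\mathcal F_{t-1},\tau_j=t]\le\pi_t^{-1}\,\mathbb E[e^{\langle h,m_t-m_{t-1}\rangle}\,|\,\mathcal F_{t-1}]\le e^{\sqrt n+|h|^2/(2\lambda n)}.$$
Write $W=\iota u$, where $u$ is the product of the $\ell$ letters equal to $d$ or $y_j$, and the linear contraction $\iota$ inserts the copies of $a_{j-1}$. Then $|\Pi_tW|^2=\langle u,Qu\rangle$ with $Q=\iota^*\Pi_t\iota$, and $\operatorname{tr}Q\le\operatorname{rank}\Pi_t=o(n^{k+1})$.

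Lemma 2 gives $|\Pi_{\tau_j}W|\to0$ in probability. By Lemma 3, the word contributes $o(1)$. Summing over words and using (14),
$$\sum_j\mathbb E|\mathcal E_j|\le C\kappa(K\kappa^2+2)+o(1)\le C\sqrt\kappa+o(1). \tag{17}$$

**Step 2: each shell gains at most its ground state.** By (14), $\langle a_j,y_j\rangle\to0$ in probability. Put $q_j=\max_{i\le j}|a_i|^2$. Then $q_j-|a_j|^2$ and $\Delta_j-|y_j|^2$ tend to zero in probability. Define the random mixtures $\zeta_j$ by (4). We claim that
$$\mathbb E(A_j+B_j)(y_j)\le\mathbb E\,\mathrm{GS}(\zeta_j,\Delta_j)+o(1),\qquad 1\le j<K. \tag{18}$$

Let $\Theta$ be an $\eta$-net, of size $e^{O(n)}$, of the set $\{(a,b):b-a\perp a,\ |b|\le1\}$. The pair $(a_{j-1},a_j)$ lies within $|\langle a_{j-1},y_{j-1}\rangle|^{1/2}$ of this set, as one sees by moving $a_{j-1}$ onto the sphere with diameter $[0,a_j]$. Let $\vartheta$ be a nearest net point.

Apply Lemma 1(a) with $\mathcal F=\mathcal F_{\tau_j}$ and
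$$U_{(a,b)}=\{a,b\}^\perp,\qquad A_{(a,b)}=A_{a,b}\hat H,\qquad A=A_j,\qquad B=B_\vartheta\tilde H_j,$$
taking for $y$ the projection of $y_j$ onto $U_\vartheta$. The polynomial $A_j$ is $\mathcal F$-measurable by (i). The hypothesis on $B$ follows from (ii), by adding a conditionally independent $N(0,\Pi_{\tau_j})$ vector to the coefficients of $\tilde H_j$.

By (14), the hypothesis on $y$ holds and $\mathbb E|y-y_j|^2\to0$. By (1), replacing the base points by $\vartheta$ costs $C\eta+o(1)$. Now (8) and the continuity of GS give (18), on letting $\eta\to0$ after $n\to\infty$.

Since $J_0\hat H$ is a $\zeta_0$-landscape, (3) gives the corresponding bound for the first term of (16).

**Step 3: summation.** The points $q_0,\dots,q_K,1$ form a partition, and $\mathrm{GS}\ge0$. Hence $\sum_{j<K}\mathrm{GS}(\zeta_j,\Delta_j)\le E_k$ for every outcome. Combining (iv) with (15)–(18) gives
$$\limsup\mathbb EH_G(x)\le E_k+C\sqrt\kappa+C\sqrt\lambda .$$
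For small $\kappa$ and $\lambda$, this contradicts (13). ∎

## 6 Example: Passing the Threshold

This section proves Theorem 2. Put $w=\xi''$ and $\psi=w^{-1/2}$. For $k\ge2$ and an interval $[q,q']$, let $T$ be the Taylor polynomial of $w$ at $q$ of order $k-2$. On $[q_j,q_{j+1}]$ we have $\zeta_j''(t)=T(q_j+t)$ and $s_{j+1}=\int(w-T)$.

### 6.1 Cases Where the Threshold Persists

Suppose every interval $[q,q']\subseteq[0,1]$ carries an admissible $\chi$ with $\chi(q)\le\psi(q)$ and
$$\int_q^{q'}\Big(T\chi+\frac1\chi\Big)\le\int_q^{q'}\Big(2\sqrt w-(w-T)\psi(q')\Big). \tag{19}$$
Then (2) gives
$$2\,\mathrm{GS}(\zeta_j,\Delta_j)\le s_j\psi(q_j)-s_{j+1}\psi(q_{j+1})+2\int_{q_j}^{q_{j+1}}\sqrt w,$$
with the first term absent for $j=0$. Summing yields $E_k\le\mathrm{ALG}$.

Condition (19) is unchanged by rescaling $w$ or by an increasing affine change of the variable. It is equivalent to
$$\int\frac{(1-\chi\sqrt w)^2}{\chi}\le\int(w-T)\big(\chi-\psi(q')\big). \tag{20}$$
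If $T\equiv0$, a large constant $\chi$ satisfies it. In the cases below we may therefore assume $w(q)>0$.

**Any mixture, $k=2$.** Here $T=w(q)$. Take $\chi=\psi(q)$. Then (19) holds pointwise, because $(\sqrt w+\sqrt{w(q)})\,\psi(q')\le2$. So $E_2\le\mathrm{ALG}$.

For $k=1$, the sum in (5) equals $\sum_{j\ge1}\sqrt{\Delta_j(\xi'(q_j)-\xi'(q_{j-1}))}$. It tends to ALG along uniform partitions, so $E_1\ge\mathrm{ALG}$.

Theorem 1 now shows that $E_k$ is nondecreasing and at most OPT. Hence $E_1=E_2=\mathrm{ALG}$. The partition with one interval gives $E_k=\mathrm{OPT}$ for $k\ge p_0$.

**The mixture $t^p$ with $p\ge4$, $k=3$.** Normalize so that $w(u)=(1+2u/(p-2))^{p-2}$ on $[0,D]$. Then $T=1+2u$ and $w=(1+u)^2+\rho$, where $\rho$ has nonnegative coefficients. Along $w_s=(1+u)^2+s\rho$, the right side of (19) has derivative
$$\int\rho\,\big(w_s^{-1/2}-w_s(D)^{-1/2}\big)+\tfrac12\rho(D)\,w_s(D)^{-3/2}\int(w_s-T)\ \ge\ 0 .$$
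So we may assume $\rho=0$. Take $\chi=(1+D-u)/(1+D)$. Then (20) holds pointwise, since
$$\frac{u^2(D-u)^2}{(1+D)(1+D-u)}\le\frac{u^2(D-u)}{1+D}.$$
Thus $E_3=\mathrm{ALG}$.

**The case $w(t)=(1+\eta t)^3$, $k=4$.** Normalize so that $w=(1+u)^3$ on $[0,D]$ with $D\le\eta$. Then $w-T=u^3$. Let $\chi$ be the tangent to the convex function $\psi$ at $D/2$. Up to factors $1+O(D)$, the two sides of (20) are
$$\Big(\frac{15}8\Big)^2\int_0^D\Big(u-\frac D2\Big)^4du=\frac{45}{1024}D^5,\qquad \frac32\int_0^Du^3(D-u)\,du=\frac3{40}D^5 .$$
Since $45/1024<3/40$, we get $E_4=\mathrm{ALG}$ for small $\eta$.

### 6.2 Fifth Order Always Suffices

If $\psi$ is concave on $(0,1)$, it is admissible, and (2) gives $\mathrm{OPT}=\mathrm{ALG}$. Otherwise fix $q\in(0,1)$ with $\psi''(q)>0$. We show that $E_5>\mathrm{ALG}$.

Take $k=5$. Use the intervals $[q,q+\Delta]$ and $[q+\Delta,q+\Delta+\Delta^2]$ with $\Delta$ small, and an arbitrarily fine mesh elsewhere. Since
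$$T\chi+\frac1\chi=2\sqrt T+\frac{T\,(T^{-1/2}-\chi)^2}{\chi}, \tag{21}$$
every interval contributes at least $\int\sqrt T$. In the limit, the fine parts thus contribute at least their share of ALG.

On the first interval, $(T^{-1/2})''\ge c$. For admissible $\chi$, the function $f=T^{-1/2}-\chi$ therefore satisfies
$$f(t-\Delta/3)-2f(t)+f(t+\Delta/3)\ge c\Delta^2/9$$
on the middle third. Hence $|f|\ge c\Delta^2/36$ on a set of measure at least $\Delta/3$. Because $\chi\le T^{-1/2}+|f|$, the last term of (21) has integral at least $2c'\Delta^5$. This interval contributes at least
$$\int\sqrt T+c'\Delta^5\ \ge\ \int\sqrt w-\tfrac12\psi(q)s+c'\Delta^5,\qquad s=\int(w-T)=O(\Delta^5).$$

The mixture of the second interval has linear coefficient $s$. Fix $\beta\in(0,1)$. If $\chi$ starts above $(1-\beta)\psi(q)$, the linear term in (2) adds at least $\frac12(1-\beta)\psi(q)s$. Otherwise $\chi$ stays below that level, and the last term of (21) has integral at least $c_\beta\Delta^2\gg s$. In both cases, this interval contributes at least
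$$\int\sqrt w+\tfrac12(1-\beta)\psi(q)s-O(\Delta^{10}).$$

Altogether, $E_5-\mathrm{ALG}\ge(c'-C\beta)\Delta^5-O(\Delta^{10})$. This is positive for small $\beta$ and then small $\Delta$.

In all the examples of Theorem 2, $\psi$ is strictly convex, so $\mathrm{OPT}>\mathrm{ALG}$. The stated values of $k_*$ follow from Section 6.1. ∎

## 7 Literature review

**Gaussian comparison.** The question about long runs, and the plan of passing to an alternative process, come from Panahi [1]. Quantitative comparisons for Gaussian matrices are given by Reeves [2] and Bosch [3]. The latter reaches long times under a local stability condition. Theorem 3 keeps less information about the trajectory than these results, and in exchange needs no stability.

**Algorithmic thresholds.** Subag [6] and El Alaoui, Montanari and Sellke [7] gave algorithms reaching ALG. Algorithm 1 is a higher-order form of Subag's method of orthogonal increments. Huang and Sellke proved that ALG is optimal for Lipschitz algorithms [8, 9]. Further hardness results concern low-degree polynomials and Langevin dynamics over bounded times [5, 15, 16]. Those results restrict the sensitivity of an algorithm and let it read the whole input. Ours restricts only how much it reads, so neither kind contains the other.

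**Query complexity.** Addario-Berry and Maillard [17] found the query threshold of the continuous random energy model, where the tree structure is part of the model. Adaptive lower bounds are also known for principal component analysis [18] and planted tensor models [19]. We know of no earlier determination of the optimal value on spherical landscapes at polynomial budgets.

**Borrowed tools.** The use of many orthogonal replicas for uniform concentration in Lemma 1 is due to Subag [12] and was developed in [9, 13]. Lemma 4 below applies the classical optimality condition of rate–distortion theory [20]. Decompositions into concentrated measures at small entropy cost appear in [21, 22], and restoring such a property after every step resembles the lifting argument of [23]. The Gaussian perturbation in Lemma 2 is inspired by Latała [24]. The argument of Appendix C.2 draws on Chatterjee [25] and Eldan [26].

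## 8 Concluding remarks

On Gaussian landscapes, the mean-field threshold holds well beyond a number of steps proportional to the dimension. After it gives way, the best value changes only at integer powers of $n$, according to (5). Algorithm 1 uses exhaustive search, so this is consistent with the conjecture that polynomial-time algorithms cannot pass ALG. Theorem 2 shows that counting queries cannot establish that conjecture beyond order $n^4$ gradient steps.

Three questions remain open here. We do not describe the transition windows $L\asymp n^k$. For the pure models with $p\ge5$, we have not decided whether $k_*$ is 4 or 5. Finally, Theorem 1 does not cover the data-matrix losses of [1], where $O(n)$ queries can reveal all of the randomness.

## Appendix A: Proof of the Comparison Theorem (Theorem 3)

We write $I(\cdot\,;\cdot)$ for mutual information. We use Talagrand's inequality [14]: if $\gamma$ is a standard Gaussian law, then $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$.

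**Lemma 4.** *Let $x$ have law $\mu$ on the unit ball, and let $b>0$. One can couple $x$ with a random point $Z$ of the ball so that*
$$\mathbb E[e^{\langle h,x-Z\rangle}|Z]\le e^{|h|^2/(2b)}\ \text{ for all }h,\qquad I(x;Z)\le\frac b2\,\mathbb E|Z-\mathbb Ex|^2 .$$
*In particular, $\mathbb E[x|Z]=Z$. The coupling can be chosen measurably in $\mu$.*

*Proof.* Put $f_z(x)=e^{-b|x-z|^2/2}$ and $f_\pi=\int f_z\,\pi(dz)$. Let $\pi$ maximize $\int\log f_\pi\,d\mu$ over probability measures on the ball. Compactness and the measurable maximum theorem provide a measurable choice.

Perturbing $\pi$ toward a point mass gives
$$\int\frac{f_z}{f_\pi}\,d\mu\le1 \tag{22}$$
for $z$ in the ball. This extends to all $z\in\mathbb R^n$, since projecting $z$ onto the ball increases $f_z$. The left side has $\pi$-average one, so equality holds $\pi$-almost everywhere.

Let $(x,Z)$ have density $f_z(x)/f_\pi(x)$ with respect to $\mu\otimes\pi$. Its marginals are $\mu$ and $\pi$. Applying (22) at $Z+h/b$ gives the first claim, and differentiating at $h=0$ gives $\mathbb E[x|Z]=Z$. Finally, comparing $\pi$ with the point mass at $\mathbb Ex$,
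$$I(x;Z)=\mathbb E\log\frac{f_Z(x)}{f_\pi(x)}\le\frac b2\big(\mathbb E|x-\mathbb Ex|^2-\mathbb E|x-Z|^2\big)=\frac b2\,\mathbb E|Z-\mathbb Ex|^2 .\qquad∎$$

**Construction.** Rotate $G$, the algorithm and its output by an independent Haar matrix $O$, acting on $G_p$ by $O^{\otimes p}$. This preserves $H_G(x)$, and the entropy bound holds given $O$. Keep the name $G$ and call the rotated output $\hat x$. It is uniform on the sphere, so $m_0=0$ and (11) holds at $t=0$.

Reveal $O$ at the start of round 1. In round $t=1,\dots,M+K$, do the following.

1. If $t-1=\tau_j$ for some $j<K$, measure all derivatives of $H_G$ of order at most $k$ at $a_j$.
2. If $2\le t\le M+1$, make measurement number $t-1$ of the algorithm.
3. Apply Lemma 4, with $b=\lambda n$, to the law of $\hat x$ given everything revealed so far. Draw $Z_t$ from its conditional law given $\hat x$, using fresh randomness, and reveal it.

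Let $\mathcal F_t$ record everything revealed through round $t$, and let $\Pi_t$ project onto the span of the measured vectors. Then $m_t=Z_t$, and (iii) holds. All vectors measured in round $t$ are $\mathcal F_{t-1}$-measurable. The rank bound and $m_{M+1}=\hat x$ are immediate.

**Entropy count.** Orthonormalize the measured vectors as they arrive. After the last round, complete them to an orthonormal basis $u_1,\dots,u_N$ of $\mathcal H$ and read the remaining coordinates. Put $g_i=\langle G,u_i\rangle$. Let $\mathcal G_{i-1}$ record everything revealed just before $g_i$ is read, and let $\mathcal G_N$ record everything. Let $\nu_i$ be the law of $g_i$ given $\mathcal G_{i-1}$.

Consider the expected relative entropy of the conditional law of the unread component of $G$, with respect to the standard Gaussian law on the unread subspace. It is at most $\lambda n/2$ once $O$ is revealed, and it ends at zero. By the chain rule, the readings decrease it by a total of $\sum_i\mathbb E\,\mathrm{KL}(\nu_i\|N(0,1))$. Revealing $Z_t$ increases it by
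$$I(G;Z_t\,|\,\text{past})\le I(\hat x;Z_t\,|\,\text{past})\le\frac{\lambda n}2\,\mathbb E|m_t-m_t^-|^2,$$
where $m_t^-$ is the conditional mean of $\hat x$ just before $Z_t$ is revealed. The vectors $m_t-m_t^-$ are distinct increments of one martingale in the unit ball, so their second moments sum to at most one. Therefore
$$\sum_i\mathbb E\,\mathrm{KL}(\nu_i\|N(0,1))\le\lambda n .$$

**Gaussian replacement.** Each $\nu_i$ has finite relative entropy and so has no atoms. Let $\hat g_i$ be the image of $g_i$ under the monotone transport from $\nu_i$ to $N(0,1)$. Then $\hat g_i$ is standard Gaussian, independent of $\mathcal G_{i-1}$, and known as soon as $g_i$ is read. Put $\hat G=\sum_i\hat g_iu_i$. This completes (i).

Monotone transport is optimal on the line, so Talagrand's inequality gives $\mathbb E|G-\hat G|^2\le2\lambda n$. Since $|H_{G-\hat G}(\hat x)|\le\sqrt{\xi(1)/n}\,|G-\hat G|$, we obtain (iv).

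Finally, for $h\in\mathcal H$,
$$Y_i=\exp\sum_{l\le i}\Big(\hat g_l\langle h,u_l\rangle-\tfrac12\langle h,u_l\rangle^2\Big)$$
is a $(\mathcal G_i)$-martingale. The index $\sigma=\operatorname{rank}\Pi_\tau$ is a $(\mathcal G_i)$-stopping time, and $\mathcal F_\tau\subseteq\mathcal G_\sigma$. The identity $\mathbb EY_\sigma=1$ is (10). The identity $\mathbb E[Y_N/Y_\sigma|\mathcal G_\sigma]=1$ says that $(I-\Pi_\tau)\hat G$ has conditional Laplace transform $\exp(|(I-\Pi_\tau)h|^2/2)$. This proves (ii). ∎

## Appendix B: Proofs of Lemmas 2 and 3

### B.1 Proof of Lemma 2

We use induction on $\ell$. For $\ell=0$, $Q$ is a scalar tending to zero.

Fix $\eta>0$. Let $z_i=u_i+(\eta n)^{-1/2}g_i$ with independent standard Gaussian vectors $g_i$, and let $z=z_1\otimes\dots\otimes z_\ell$. For $S\subseteq\{1,\dots,\ell\}$, put $u_S=\bigotimes_{i\in S}u_i$. Let $Q_S$ be the partial trace of $Q$ over the factors outside $S$, divided by $n^{\ell-|S|}$. Then $0\preceq Q_S\preceq I$ and $\operatorname{tr}Q_S=o(n^{|S|})$. By induction,
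$$\mathbb E|Qz|^2\le\mathbb E\langle z,Qz\rangle=\sum_S\eta^{|S|-\ell}\,\mathbb E\langle u_S,Q_Su_S\rangle\le4^\ell+o(1).$$

Let $(u_i')$ be a conditionally independent copy of $(u_i)$ given $(z_i)$. Since $\mathbb E[z|(u_i)]=u$, the Cauchy–Schwarz inequality gives
$$\mathbb E\langle u,Qu\rangle=\mathbb E\big\langle Qz,\mathbb E[u|(z_i)]\big\rangle\le\big(\mathbb E|Qz|^2\big)^{1/2}\big(4^{\ell-1}\,\mathbb E|\langle u_1,u_1'\rangle|\big)^{1/2}.$$
By data processing and the capacity bound for the Gaussian channel, $I(u_1;u_1')\le I((u_i);(z_i))\le2\ell\eta n$. Apply the Donsker–Varadhan inequality against the product of the marginals, and use (12):
$$\sqrt\eta\,n\,\mathbb E|\langle u_1,u_1'\rangle|\le2\ell\eta n+\log2+\sqrt n+\frac{2\eta n}\lambda .$$
Hence $\limsup\mathbb E\langle u,Qu\rangle\le C_{\ell,\lambda}\,\eta^{1/4}$. Let $\eta\to0$. ∎

### B.2 Proof of Lemma 3

Fix $\eta<1/2$ and round each factor of $W$ to an $\eta$-net of the ball of radius 2. The resulting tensor $W'$ lies in a deterministic set of size $\exp(Cn\log(1/\eta))$.

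Apply (10) to $\pm\sqrt n/\eta$ times each element of this set. Markov's inequality and a union bound show that, with probability at least $1-e^{-n}$,
$$\frac{|\langle\Pi_\tau\hat G,W'\rangle|}{\sqrt n}\le\frac{|\Pi_\tau W'|^2}{2\eta}+C\eta\log\frac1\eta .$$
We have $|\Pi_\tau W'|\le|\Pi_\tau W|+C\eta$, and rounding changes the left side by at most $C\eta\|\Pi_\tau\hat G\|_*$. Letting $n\to\infty$ and then $\eta\to0$ gives convergence in probability. The bound (1) gives uniform integrability. ∎

## Appendix C: Proof of Lemma 1

Fix an integer $r$. Let $B^1,\dots,B^r$ be independent $\beta_\theta$-landscapes, independent of $A_\theta$. Define
$$\Psi_\theta=\mathbb E_{B^1,\dots,B^r}\max_{y^1,\dots,y^r}\frac1r\sum_{i=1}^r\Big[(A_\theta+B^i)(y^i)-\mathrm{GS}(\alpha_\theta+\beta_\theta,|y^i|^2)\Big].$$
The maximum is over pairwise orthogonal vectors of $U_\theta$, with $|y^i|\le2$ in part (a) and $|y^i|^2=\Delta$ in part (b).

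By orthogonality, $r^{-1}\sum_iA_\theta(y^i)$ has variance at most $C/(rn)$. So $\Psi_\theta$ is a $C/\sqrt{rn}$-Lipschitz function of the standard Gaussian coefficients of $A_\theta$. Gaussian concentration and $\log|\Theta|=O(n)$ give
$$\mathbb E\max_{\theta\in\Theta}|\Psi_\theta-\mathbb E\Psi_\theta|=O(r^{-1/2}). \tag{23}$$

### C.1 Part (a)

Dropping the orthogonality constraint and using (3) gives $\max_\theta\mathbb E\Psi_\theta\le o(1)$.

Take $r$ copies $(B^i,y^i)$ of $(B,y)$ that are, given $\mathcal F$, independent of each other and of the family $(A_\theta)$. The expectation to be bounded equals the expectation of its average over these copies. In this average, replace $A$ by $A_\vartheta$, at the cost stated in the lemma.

The hypothesis on $y$ gives $\mathbb E\langle y^i,y^l\rangle^2\to0$ for $i\ne l$. Choose $\epsilon_n\to0$ so that all these inner products are at most $\epsilon_n$ in absolute value with probability tending to one. Replace the vectors shorter than $\epsilon_n^{1/4}$ by zero and apply Gram–Schmidt, without normalization, to the rest. This produces orthogonal vectors of norm at most 2 and moves each by $o(1)$ in probability.

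By (1) and a union bound over $\Theta$, the Lipschitz constants of $A_\vartheta$ and $B^i$ are bounded in $L^2$. The expectation therefore changes by $o(1)$.

Now bound the average by its maximum over orthogonal tuples. This maximum is convex in $(B^i)$, so completing each $B^i$ to a $\beta_\vartheta$-landscape can only increase its mean. The result is $\mathbb E\Psi_\vartheta$, which is at most $O(r^{-1/2})+o(1)$ by (23). Let $r\to\infty$. ∎

### C.2 Part (b)

For orthogonal vectors of norm at most 1, we have $|r^{-1}\sum_i\langle v,y^i\rangle|\le|v|/\sqrt r$. Averaging over $r$ conditionally independent copies of $B$ shows that the expected maximum in (b) is at least
$$\mathrm{GS}(\alpha+\beta,\Delta)+\mathbb E\Psi_\vartheta-O(r^{-1/2}).$$
By (23), it remains to prove that $\liminf\mathbb E\Psi_\theta\ge0$ for fixed $r$ and deterministic $\theta$. This mean depends on $\theta$ only through the codimension of $U_\theta$.

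Rescale so that $\Delta=1$. Write $A=A_\theta$ and $\zeta=\alpha+\beta$, and assume $\zeta\ne0$. Let $A'$ be an independent copy of $A$, and let $B$ now denote an independent $\beta$-landscape. Fix a measurable rule selecting a maximizer. For $t\in[0,1]$, let $y$ be the selected maximizer on the unit sphere of
$$\sqrt t\,A+F,\qquad F=\sqrt{1-t}\,A'+B .$$
Put $\phi_n(t)=\mathbb E\,\|\mathbb E[yy^T|A]\|_{\mathrm F}^2$. We claim that
$$\phi_n(t)\to0\quad\text{for every }t<1. \tag{24}$$

Assume (24), and take $r$ conditionally independent copies $(B^i,y^i)$ given $A$. Then $\mathbb E\langle y^i,y^l\rangle^2=\phi_n(t)\to0$ for $i\neq l$, and
$$\mathbb E(A+B^i)(y^i)\ge\mathrm{GS}(\zeta,1)-C\sqrt{1-t}-o(1).$$
Orthonormalizing and letting $t\to1$ gives $\liminf\mathbb E\Psi_\theta\ge0$.

We now prove (24). Expand $\mathbb E_B[yy^T]$ in Hermite polynomials of the coefficients of $\sqrt t\,A+\sqrt{1-t}\,A'$. This gives $\phi_n(t)=\sum_lc_{n,l}t^l$ with $c_{n,l}\ge0$ and $\sum_lc_{n,l}\le1$. So it suffices to prove (24) for one small $t>0$.

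Apply Lemma 4, with $b=\lambda n$, to the law of $y$ given $A$. Call the resulting point $m$, and put $\mathcal F=\sigma(A,m)$, $q=|m|^2$ and $u=y-m$. Then
$$\mathbb E[u|\mathcal F]=0,\qquad \mathbb E[uu^T|\mathcal F]\preceq\frac I{\lambda n},$$
and so $|u|^2-(1-q)\to0$ in probability. Since $\mathbb E[yy^T|A]$ has trace one,
$$\phi_n(t)\le\mathbb E\,\|\mathbb E[yy^T|A]\|_{\mathrm{op}}\le\mathbb Eq+\frac1{\lambda n}. \tag{25}$$

The mutual information between $F$ and $(A,m)$ is at most $\lambda n/2$. By Talagrand's inequality applied given $\mathcal F$, we may replace $F$ by a copy $\hat F$ independent of $\mathcal F$. The expected error, in supremum norm on the ball, is at most $C\sqrt\lambda$.

Expand $(\sqrt t\,A+\hat F)(m+u)$ around $m$. The terms $\hat F(m)$ and $\langle\nabla A(m),u\rangle$ have mean zero. Since $\alpha'(0)=0$, (1) gives $\mathbb EA(m)\le C\,\mathbb Eq+o(1)$.

To the remaining terms apply part (a), after rounding $m$ to a net and projecting $u$ exactly as in the proof of (18). Here the measurable part consists of the terms of $\sqrt t\,A(m+u)$ of degree at least 2 in $u$, and the Gaussian part is $\hat F(m+u)-\hat F(m)$. Their total mixture is
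$$\zeta_q(s)=\zeta(q+s)-\zeta(q)-t\alpha'(q)s .$$
We obtain
$$\mathrm{GS}(\zeta,1)\le\mathbb E\,\mathrm{GS}(\zeta_q,1-q)+C\sqrt t\,\mathbb Eq+C\sqrt\lambda+o(1). \tag{26}$$

Let $\chi$ be admissible on $[0,1]$, and let $V(\chi)$ be the expression in braces in (2) for $(\zeta,1)$. Use $\chi(q+\cdot)$ as a trial function for $\zeta_q$. Since $\zeta_q'(0)\le\zeta'(q)$ and $\zeta'(q)\chi(q)\le\zeta'(0)\chi(0)+\int_0^q\zeta''\chi$, we get
$$2\,\mathrm{GS}(\zeta_q,1-q)\le V(\chi)-\frac q{\chi(0)} .$$
Concavity gives $\chi(s)\ge(1-s)\chi(0)$, and hence $V(\chi)\ge\zeta(1)\chi(0)$. So $\chi(0)$ stays bounded along a minimizing sequence. It follows that $\mathrm{GS}(\zeta_q,1-q)\le\mathrm{GS}(\zeta,1)-cq$, where $c>0$ depends only on $\zeta$.

Fix $t>0$ with $C\sqrt t\le c/2$. Then (26) gives $\mathbb Eq\le C\sqrt\lambda+o(1)$. Insert this in (25), and let $n\to\infty$ and then $\lambda\to0$. This proves (24). ∎
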